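# DIMENSION-FREE STABILITY OF DICTIONARY BASED OUTLIER PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionary based Outlier Pursuit (DOP) separates a rank-$r$ matrix from $k$ outlier columns that lie in the span of a known dictionary. Under noise of norm $\varepsilon$, the guarantee of Li, Ren, Rambhatla, Xu and Haupt is at best of order $\sqrt{rk}\,\varepsilon$. We show that, under their hypotheses and with an explicit regularization parameter, the same program has error $O(\kappa\varepsilon)$, where $\kappa$ is the condition number of the dictionary. This bound does not depend on the rank, the number of outliers, the matrix size or the signal strength. We also obtain a minimax optimal bound for any positive angle between the inliers and the dictionary. Finally, for orthonormal dictionaries, we locate a phase transition in the worst-case error as the regularization parameter decreases, with matching upper and lower bounds on either side.

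***Index Terms*—** robust PCA, outlier pursuit, convex demixing, noise amplification

## 1. INTRODUCTION

Consider a data matrix $M\in\mathbb R^{n_1\times n_2}$ of the form
$$M=L+DC+N,\qquad \|N\|_F\le\varepsilon. \tag{1}$$
The dictionary $D\in\mathbb R^{n_1\times d}$ is known. The matrix $L$ has rank $r\ge1$ and column space $\mathcal U$. The nonzero columns of $C$ are indexed by a set $\mathcal I$ of size $k\ge1$, and the corresponding columns of $DC$, the *outliers*, lie outside $\mathcal U$. The noise $N$ may be adversarial. To recover $\mathcal U$ and $\mathcal I$, Li et al. [1] proposed the DOP program
$$\min_{L',C'}\ \|L'\|_*+\lambda\|C'\|_{1,2}\quad\text{s.t.}\quad\|M-L'-DC'\|_F\le\varepsilon. \tag{2}$$
Their Theorem 3.1 bounds the error in the low-rank component by
$$\big(8+9\sqrt{\alpha_u}/\lambda\big)\sqrt r\,\varepsilon, \tag{3}$$
where $\alpha_u$ is the upper frame bound of $D$. For every $\lambda$ that the theorem allows, (3) is at least $18\sqrt{rk}\,\varepsilon$. The theorem also requires the cosine of the angle between $\mathcal U$ and $\mathrm{col}(D)$ to be below $1/(2\sqrt r)$.

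**Our Approach:** A dual certificate at the true pair controls the nuclear and $\ell_{1,2}$ norms of parts of the error, at a cost of $\sqrt r$. We use the dual variable of the *computed* pair instead. Multiplying the error equation by this variable produces a positive semidefinite (PSD) matrix plus a product of two PSD matrices. Two such terms cannot cancel in Frobenius norm, so each can be bounded directly. We obtain three results.

- Under the hypotheses of [1], the factors $\sqrt r$ and $\sqrt k$ can both be removed (Theorem 3.1).
- Near orthogonality is unnecessary, and the dependence of our bound on the angle is optimal (Theorem 3.2).
- Our bounds have the right dependence on $\lambda$, including a factor $\sqrt r$ that returns when $\lambda$ is very small (Theorem 4.1).

**Background:** The journal treatment [2] of this model concerns noiseless data, and we know of no published improvement of (3). For $D=I$, Xu, Caramanis and Sanghavi [3] prove the bound $10\sqrt{n_2}\,\varepsilon$ for Outlier Pursuit (OP). The faster nonconvex method of [4] attains a subspace residual of about $60\sqrt r\,\varepsilon$. The bounds of [5] use a spikiness constraint and do not vanish with the noise. For matrix completion and blind deconvolution, dimension factors in adversarial noise bounds reflect real ill-conditioning [6].

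Our proofs borrow three ideas. The certificate in Section 3.3 is the least-squares construction of [1, 7]. Our use of the dual variable on outlier columns is related to the low-leverage property in [8]. The triangularization argument in Lemma 3.2 is the one behind Kahan's inequality for nearly Hermitian matrices [9].

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm. The sum and the maximum of the column norms are $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$. Let $L=U\Sigma V^\top$ be a compact SVD, and put
$$P_U=UU^\top,\quad P_V=VV^\top,\quad P=I-P_U,\quad R=I-P_V.$$
The orthogonal projection onto $\mathrm{col}(D)$ is $\Pi$. Let $\mathcal J=[n_2]\setminus\mathcal I$. The coordinate projections are $P_{\mathcal I}$ and $P_{\mathcal J}$, and $X_{\mathcal I}=XP_{\mathcal I}$, $X_{\mathcal J}=XP_{\mathcal J}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, or constants depending only on a displayed subscript.

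## 2. PRELIMINARIES

Following [1, 3], a pair $(\tilde L,\tilde C)$ is in the *oracle model* if $P\tilde L=0$, $(D\tilde C)_{\mathcal J}=0$ and $\tilde L+D\tilde C=L+DC$. For a minimizer $(\hat L,\hat C)$ of (2), define
$$\mathrm{Err}=\min_{(\tilde L,\tilde C)}\max\big\{\|\hat L-\tilde L\|_F,\ \|D(\hat C-\tilde C)\|_F\big\},$$
where the minimum is over the oracle model. If $\mathcal U\cap\mathrm{col}(D)=\{0\}$, every oracle pair has $\tilde L=L$ and $D\tilde C=DC$.

**Definition 2.1 (Frame bounds).** *The numbers $0<\alpha_\ell\le\alpha_u$ are frame bounds if $\alpha_\ell\|x\|^2\le\|Dx\|^2\le\alpha_u\|x\|^2$ for all $x$ in the row space of $D$. We set $\kappa=\sqrt{\alpha_u/\alpha_\ell}$.*

For $D$ of full column rank, this is the frame property of [1] on $\mathbb R^d$. We may assume that the columns of $C$ and $\tilde C$ lie in the row space of $D$. Those of $\hat C$ do so automatically when $\lambda>0$. Hence a bound on $\mathrm{Err}$ also gives $\|\hat C-\tilde C\|_F\le\mathrm{Err}/\sqrt{\alpha_\ell}$.

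**Definition 2.2 (Subspace incoherence [1]).** *A number $\mu\in[0,1]$ is an incoherence parameter if $\|X-PXR\|_F\le\mu\|X\|_F$ whenever $X=\Pi XP_{\mathcal I}$.*

We use the constants
$$\beta=\|V^\top\|_{\infty,2},\quad \beta_{U,V}=\|D^\top UV^\top\|_{\infty,2},\quad \nu=\|V^\top P_{\mathcal I}\|\le\sqrt k\,\beta,$$
$$\theta=\|P_U\Pi\|,\qquad\gamma=\sqrt{1-\theta^2},\qquad \rho=\frac{\sqrt{\alpha_u}\,\beta}{\lambda},\qquad a=\lambda\sqrt{\frac{k}{\alpha_\ell}}.$$
Thus $\gamma$ is the sine of the smallest angle between $\mathcal U$ and $\mathrm{col}(D)$, and $\rho a=\kappa\beta\sqrt k$. Testing Definition 2.2 on rank-one matrices gives
$$\gamma^2(1-\nu^2)\ge1-\mu^2,\qquad\text{so}\qquad\theta,\nu\le\mu. \tag{4}$$

The admissible interval for $\lambda$ in [1] has endpoints
$$\lambda_{\min}=\frac{\beta_{U,V}+\sqrt{rk\alpha_u}\,\mu b_2}{\frac12-kb_2},\qquad \lambda_{\max}=\frac{\frac12\sqrt{\alpha_\ell}(1-\mu)-\sqrt{r\alpha_u}\,\mu}{\sqrt k},$$
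where
$$b_2=\frac{\kappa^2\beta^2}{(1-\mu)^2}\max_{Dx\ne0}\frac{\|PDx\|^2}{\|Dx\|^2}.$$

**Condition (H).** *We have $\mu<1$, $k\beta^2\le\frac14$ and $kb_2<\frac12$, and $[\lambda_{\min},\lambda_{\max}]$ contains a positive number.*

These are the hypotheses of [1, Theorem 3.1], with the positivity of the denominator of $\lambda_{\min}$ made explicit. From $\lambda_{\max}>0$ and (4), they imply
$$\kappa\mu\sqrt r\le\frac{1-\mu}2,\qquad\mu\le\frac13,\qquad b_2\ge\frac{\kappa^2\beta^2}{1-\nu^2}. \tag{5}$$

## 3. THEORETICAL GUARANTEES

We first state the error bounds, then give the optimality conditions and the proofs.

### 3.1. Recovery for DOP

Put $\lambda_*=\frac12\sqrt{\alpha_\ell/k}$. Since $\lambda_*\ge\lambda_{\max}$, the following theorem covers every positive $\lambda$ allowed in [1].

**Theorem 3.1.** *Assume (1) and (H), and let $\lambda>0$ satisfy $\lambda_{\min}\le\lambda\le\lambda_*$. Every minimizer of (2) satisfies*
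$$\mathrm{Err}\le(17+8\rho)\sqrt r\,\varepsilon. \tag{6}$$
*If $\mu(1+\kappa\rho)\le1/120$, it also satisfies*
$$\mathrm{Err}\le240(1+\kappa\rho)\,\varepsilon. \tag{7}$$
*In all cases,*
$$\mathrm{Err}\le1020\,\kappa(1+\rho)^2\varepsilon. \tag{8}$$
*In particular, whenever (H) holds, the choice $\lambda=\lambda_*$ gives $\rho\le\sqrt2$ and $\mathrm{Err}\lesssim\kappa\varepsilon$.*

Bound (6) never exceeds (3), because $\sqrt{\alpha_u}/\lambda=\rho/\beta\ge\max\{2,2\rho\}$. It shrinks the leading term of (3) by the factor $\beta$, which is of order $\sqrt{r/n_2}$ for incoherent inliers. Bounds (7) and (8) remove $\sqrt r$ as well.

The next theorem dispenses with (H).

**Theorem 3.2.** *Assume (1), and consider any minimizer of (2).*

*(a) If $\gamma>0$ and*
$$\frac{9\kappa\sqrt{\alpha_u}\,\beta}{\gamma}\le\lambda\le\frac\gamma6\sqrt{\frac{\alpha_\ell}k},$$
*then $\mathrm{Err}\le26\,\varepsilon/\gamma$.*

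*(b) If $\mathcal U\subseteq\mathrm{col}(D)$, $L_{\mathcal I}=0$ and $2\sqrt{\alpha_u}\,\beta\le\lambda\le\lambda_*$, then $\mathrm{Err}\le18\,\kappa\varepsilon$.*

For fixed $\kappa$ and $\gamma$, part (a) allows $k\asymp\beta^{-2}$ outliers, the same order as [1], with no relation between the angle and the rank.

No estimator can improve on (a) by more than a constant factor. To see this, take $j\in\mathcal I$ and a unit vector $x\in\mathrm{col}(D)$ with $\|Px\|=\gamma$. Add $2\varepsilon x/\gamma$ to column $j$ of $DC$, and subtract $2\varepsilon P_Ux/\gamma$ from column $j$ of $L$. For a suitable sign of $x$, this preserves $\mathcal U$ and $\mathcal I$. If $L$ is scaled to be large, it changes $\beta$ arbitrarily little. The two noiseless matrices are $2\varepsilon$ apart, so their midpoint is consistent with both. On that input, every estimator has error at least $\varepsilon/\gamma$ for one of the two instances.

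Part (b) covers dictionaries of full row rank, for which $\mu=1$ and (H) fails. The requirement $L_{\mathcal I}=0$ is the normalization used in [3]. For $D=I$, part (b) replaces $10\sqrt{n_2}\,\varepsilon$ by $18\varepsilon$ whenever $k\beta^2\le1/16$.

Any bound $\mathrm{Err}\le t$ yields recovery of $\mathcal U$ and $\mathcal I$ in the following sense. The best rank-$r$ approximation of $\hat L$ is within $2t$ of $\tilde L$. Keeping the columns of $D\hat C$ of norm greater than $t$ selects no inlier, and selects every outlier at distance greater than $2t$ from $\mathcal U$.

### 3.2. Optimality Conditions

Fix a minimizer and write
$$S=D(\hat C-C),\qquad E=\hat L-L+S,\qquad Z=P\hat LR.$$
Let $s,e,z$ be the Frobenius norms of $S,E,Z$. Feasibility gives $e\le2\varepsilon$, and $\mathrm{Err}\le s+e$. Since $PL=0$ and $LR=0$,
$$P\hat L=P(E-S),\qquad\hat LR=(E-S)R. \tag{9}$$
Put $K=DD^\top$. Let $\Lambda$ be diagonal, with $\Lambda_{jj}=\|\hat C_{:,j}\|/\lambda$ for $j\in\mathcal J$ and $\Lambda_{jj}=0$ for $j\in\mathcal I$.

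**Lemma 3.1.** *There is a matrix $Q$ with $\|Q\|\le1$ such that, with $F=\Pi Q$ and $W=(\hat L\hat L^\top)^{1/2}$:*

**(q1)** $\hat LQ^\top=W$, $\ Q^\top\hat L=(\hat L^\top\hat L)^{1/2}$ *and* $\hat L=WQ$;

**(q2)** $\hat C_{\mathcal J}=D^\top Q\Lambda$ *and* $S_{\mathcal J}=KF\Lambda$;

**(q3)** $\|F_{\mathcal I}\|\le a$ *and* $\alpha_u\beta\|\Lambda\|_F\le\kappa\rho s$.

*Proof.* The matrix $\hat C$ minimizes the finite convex function
$$C'\mapsto\|\hat L+D\hat C-DC'\|_*+\lambda\|C'\|_{1,2}.$$
So some $Q\in\partial\|\hat L\|_*$ satisfies $D^\top Q\in\lambda\,\partial\|\hat C\|_{1,2}$. The standard descriptions of these subdifferentials give (q1), (q2) and $\|D^\top Q\|_{\infty,2}\le\lambda$. Each column of $F$ therefore has norm at most $\lambda/\sqrt{\alpha_\ell}$, which gives $\|F_{\mathcal I}\|\le a$. Finally, $\lambda\|\Lambda\|_F=\|\hat C_{\mathcal J}\|_F\le s/\sqrt{\alpha_\ell}$. ∎

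**Lemma 3.2.** *(i) For matrices with equally many columns, $\|XY^\top\|_F^2\le\|XX^\top\|_F\|YY^\top\|_F$.*

*(ii) If $A$ is PSD and $T$ is a product of two PSD matrices, then*
$$\max\{\|A\|_F,\|T\|_F\}\le\sqrt2\,\|A+T\|_F.$$

*Proof.* For (i), apply Cauchy–Schwarz to $\|XY^\top\|_F^2=\langle X^\top X,Y^\top Y\rangle$.

For (ii), the eigenvalues of $T$ are real and nonnegative. Choose an orthonormal basis in which $T$ is upper triangular, and let $X=A+T$. Both $A_{ii}$ and $T_{ii}$ lie in $[0,X_{ii}]$. For $i>j$ we have $A_{ij}=A_{ji}=X_{ij}$ and $T_{ji}=X_{ji}-X_{ij}$. Summing squares gives both bounds. ∎

From now on, set
$$A=P\hat LQ^\top P,\qquad B=RQ^\top\hat LR,\qquad T=S_{\mathcal J}F^\top=K(F\Lambda F^\top).$$
By Lemma 3.1, $A$ and $B$ are PSD, and $T$ is a product of two PSD matrices.

**Lemma 3.3.** *We have*
$$z^2\le\|A\|_F\|B\|_F,\qquad\|S_{\mathcal J}V\|_F^2\le\kappa\rho s\|T\|_F,\qquad\|PS_{\mathcal J}V\|_F^2\le\kappa\rho s\|PS\|_F.$$

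*Proof.* Let $\hat L=\hat U\hat\Sigma\hat V^\top$ be a compact SVD. The first bound is Lemma 3.2(i) for $P\hat U\hat\Sigma^{1/2}$ and $R\hat V\hat\Sigma^{1/2}$.

For $P'\in\{I,P\}$, apply the same lemma to $P'KF\Lambda^{1/2}$ and $V^\top\Lambda^{1/2}$:
$$\|P'S_{\mathcal J}V\|_F^2\le\|P'TKP'\|_F\|V^\top\Lambda V\|_F\le\alpha_u\|P'T\|_F\,\beta\|\Lambda\|_F.$$
Now use (q3) and $\|PT\|_F\le\|PS\|_F$. ∎

### 3.3. Proof of Theorem 3.1

**Proof of (7).** Here $a\le\frac12$. Put $\xi=e+\mu s$ and $q=\|SR\|_F$. By (9), $A=P(E-S)Q^\top P$. Since $S=\Pi S$, expanding gives
$$\Pi A\Pi+T=\Pi PEQ^\top P\Pi+\Pi P_USQ^\top P\Pi+SQ^\top P_U\Pi-S_{\mathcal I}F_{\mathcal I}^\top.$$
The first term has Frobenius norm at most $e$, and each of the next two at most $\theta s$. Splitting $S=SP_V+SR$ gives $\|S_{\mathcal I}\|_F\le\nu s+q$. By (4), (q3) and Lemma 3.2(ii),
$$\max\{\|\Pi A\Pi\|_F,\|T\|_F\}\le\sqrt2\big(\tfrac52\xi+\tfrac12q\big). \tag{10}$$

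Next, $(I-\Pi)PS=-(I-\Pi)P_US$, so $\|(I-\Pi)A\|_F\le\xi$. As $A$ is symmetric, $\|A-\Pi A\Pi\|_F\le\sqrt2\,\xi$. Thus
$$\|A\|_F\le\sqrt2\big(\tfrac72\xi+\tfrac12q\big). \tag{11}$$

By (9), $\|B\|_F\le q+\xi$ and $SR=PER-Z+P_USR$. Lemma 3.3 now gives
$$q\le z+\xi\le\tfrac12\big(\|A\|_F+q+\xi\big)+\xi,$$
that is, $q\le\|A\|_F+3\xi$. With (11) this yields $q\le28\xi$, and then (10) yields $\|T\|_F\le24\xi$. Applying Lemma 3.3 again,
$$s\le q+\|S_{\mathcal I}V\|_F+\|S_{\mathcal J}V\|_F\le29\xi+\sqrt{24\kappa\rho s\xi}\le29\xi+\tfrac s2+12\kappa\rho\xi.$$
Therefore $s\le58(1+\kappa\rho)(e+\mu s)$. If $\mu(1+\kappa\rho)\le1/120$, we obtain $s\le116(1+\kappa\rho)e$, which proves (7).

**Proof of (6).** Let $C^\circ$ be $C$ with its nonzero columns normalized. Define
$$H=\lambda C^\circ-(D^\top UV^\top)_{\mathcal I},\qquad G=(I-P_{\mathcal I}P_VP_{\mathcal I})^{-1},$$
$$\Gamma=((PD)^\dagger)^\top HGR,\qquad Q_0=UV^\top+\Gamma.$$
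Then $\Gamma=P\Gamma R$. Since $\gamma>0$, the matrices $PD$ and $D$ have the same row space, so $D^\top\Gamma=HGR$. The matrix $G$ commutes with $P_{\mathcal I}$ and has norm $1/(1-\nu^2)$. It follows that $HGRP_{\mathcal I}=H$, and hence $(D^\top Q_0)_{\mathcal I}=\lambda C^\circ$.

By (4) and (5),
$$\|H\|_F\le\lambda\sqrt k+\sqrt{r\alpha_u}\,\theta\nu\le\sqrt{\alpha_\ell}\,\frac{1+\mu(1-\mu)}2\le\frac{11}{18}\sqrt{\alpha_\ell}.$$
We have $\|HGR\|_F^2=\mathrm{tr}(HGH^\top)$ and $\|(PD)^\dagger\|\le1/(\gamma\sqrt{\alpha_\ell})$. Consequently
$$\|\Gamma\|_F\le\tfrac{11}{18}(1-\mu^2)^{-1/2}\le\tfrac23.$$
For $j\in\mathcal J$, column $j$ of $HGR$ equals column $j$ of $-HGP_{\mathcal I}P_V$. Its norm is at most $\|H\|_F\,\nu\beta/(1-\nu^2)\le\|H\|_F\sqrt k\,b_2$. Since $\lambda\ge\lambda_{\min}$,
$$\|(D^\top Q_0)_{\mathcal J}\|_{\infty,2}\le\beta_{U,V}+\big(\lambda k+\sqrt{rk\alpha_u}\,\mu\big)b_2\le\lambda/2.$$

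The subgradient inequalities at $(L,C)$ read
$$\|\hat L\|_*-\|L\|_*\ge\langle UV^\top,\hat L-L\rangle+\|Z\|_*,$$
$$\|\hat C\|_{1,2}-\|C\|_{1,2}\ge\langle C^\circ,\hat C-C\rangle+\|\hat C_{\mathcal J}\|_{1,2}.$$
The pair $(L,C)$ is feasible, so these and the properties of $Q_0$ imply
$$\tfrac13\|Z\|_*+\tfrac\lambda2\|\hat C_{\mathcal J}\|_{1,2}\le-\langle Q_0,E\rangle\le\sqrt{r+\tfrac49}\;e.$$
Thus $z\le3.61\sqrt r\,e$, and
$$\|S_{\mathcal J}V\|_F\le\sqrt{\alpha_u}\,\beta\|\hat C_{\mathcal J}\|_{1,2}\le2.41\rho\sqrt r\,e.$$
Also $\gamma\|SR\|_F\le\|PSR\|_F\le z+e$. Combining these bounds,
$$s\le\nu s+2.41\rho\sqrt r\,e+4.61\sqrt r\,e/\gamma.$$
With $\nu\le\frac13$ and $\gamma^2\ge\frac89$, we get $s+e\le(8.5+4\rho)\sqrt r\,e$. This proves (6).

**Proof of (8).** If $\mu(1+\kappa\rho)\le1/120$, use (7). Otherwise (5) gives $\sqrt r\le1/(2\kappa\mu)\le60(1+\rho)$, and (6) gives (8). Finally, at $\lambda=\lambda_*$ we have $\rho^2=4\kappa^2\beta^2k\le4kb_2<2$. ∎

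### 3.4. Proof of Theorem 3.2

**Part (a).** The hypotheses say that $\kappa\rho\le\gamma/9$ and $a\le\gamma/6$. Hence $\nu\le\gamma/54$. Since $\theta$ need not be small, we now estimate $B$ rather than $A$.

Write $R=R_1+R_2$. Here $R_1$ is the orthogonal projection onto the range of $RP_{\mathcal I}$, and $R_2$ is the orthogonal projection onto $\{x:P_{\mathcal I}x=0,\ V^\top x=0\}$. Put
$$c_1=\frac{a+\nu}{\sqrt{1-\nu^2}},\qquad c_2=\frac{\kappa\rho}{\sqrt{1-\nu^2}}.$$

For $x$ supported on $\mathcal I$, we have $\|Rx\|\ge\sqrt{1-\nu^2}\,\|x\|$ and $\|FRx\|\le(a+\nu)\|x\|$. So $\|FR_1\|\le c_1$. By (9) and $Q^\top S=F^\top S$,
$$\|R_1B\|_F\le e+c_1s.$$

For the remaining block, put $G'=Q^\top KQ$, which is PSD with norm at most $\alpha_u$. As $S_{\mathcal I}R_2=0$,
$$R_2BR_2+(R_2G'R_2)(R_2\Lambda R_2)=R_2Q^\top ER_2-R_2G'(I-R_2)\Lambda R_2.$$
On vectors supported on $\mathcal J$, the map $I-R_2$ is the projection onto $\mathrm{col}(P_{\mathcal J}V)$. Since $V^\top P_{\mathcal J}V\succeq(1-\nu^2)I$, its columns indexed by $\mathcal J$ have norm at most $\beta/\sqrt{1-\nu^2}$. By (q3) and Lemma 3.2(ii),
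$$\|R_2BR_2\|_F\le\sqrt2\,(e+c_2s).$$
Symmetry gives $\|B\|_F^2\le2\|R_1B\|_F^2+\|R_2BR_2\|_F^2$. Therefore
$$\|B\|_F\le2e+\sqrt{2(c_1^2+c_2^2)}\,s\le2e+0.31\gamma s. \tag{12}$$

Since $\|A\|_F\le\|P\hat L\|_F$, Lemma 3.3 gives
$$\|P\hat L\|_F^2=\|P\hat LV\|_F^2+z^2\le\|P\hat L\|_F\big(\|P\hat LV\|_F+\|B\|_F\big).$$
Put $y=\|PS\|_F$, so that $\gamma s\le y$. By (9), (12) and Lemma 3.3,
$$y\le e+\|P\hat LV\|_F+\|B\|_F\le4e+\nu s+\sqrt{\kappa\rho sy}+0.31\gamma s\le4e+\big(\tfrac1{54}+\tfrac13+0.31\big)y.$$
The last coefficient is below $\frac23$. Hence $y\le12e$ and $s+e\le13e/\gamma$.

**Part (b).** Here $\rho\le\frac12$ and $a\le\frac12$. The rows of $V$ indexed by $\mathcal I$ vanish, so $R_0=P_{\mathcal J}-P_V$ is an orthogonal projection. Since $\mathcal U\subseteq\mathrm{col}(D)$,
$$\|W(I-\Pi)\|_F=\|(I-\Pi)\hat L\|_F=\|(I-\Pi)E\|_F. \tag{13}$$
Put $Y=D^\top Q$, $Y_1=YR_0\Lambda R_0$, $Y_2=Y\Lambda R_0$ and $c=\|Y\Lambda\|_F=\lambda\|\Lambda\|_F$. By (9), (q1) and (q2),
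$$WFR_0+DY_2=\big(E-W(I-\Pi)Q\big)R_0.$$
Take the inner product with $\Phi=FR_0\Lambda R_0$, which satisfies $\Pi\Phi=\Phi$ and $D^\top\Phi=Y_1$. The first term contributes $\langle R_0\Lambda R_0,F^\top WF\rangle\ge0$. By (13),
$$\langle Y_1,Y_2\rangle\le\big(\|\Pi E\|_F+\|(I-\Pi)E\|_F\big)\|\Phi\|_F\le\sqrt{2/\alpha_\ell}\;e\,\|Y_1\|_F.$$
Also $\|Y_2-Y_1\|_F\le\|YP_V\Lambda\|_F\le\rho c$. Thus
$$\|Y_2\|_F^2=\|Y_2-Y_1\|_F^2+2\langle Y_1,Y_2\rangle-\|Y_1\|_F^2\le\rho^2c^2+2e^2/\alpha_\ell.$$
Lemma 3.2(i) gives $\|Y\Lambda V\|_F^2\le\|Y\Lambda Y^\top\|_F\|V^\top\Lambda V\|_F\le\rho c^2$. Adding the two bounds yields $c^2\le\frac34c^2+2e^2/\alpha_\ell$. Hence
$$\|(\hat L-L)_{\mathcal J}\|_F\le e+\sqrt{\alpha_u}\,c\le4\kappa e.$$

On the outlier columns, $P\hat L_{\mathcal I}=PWF_{\mathcal I}+PW(I-\Pi)Q_{\mathcal I}$. Since $\|PW\|_F=\|P\hat L\|_F$,
$$\|P\hat L_{\mathcal I}\|_F\le\tfrac12\big(\|P\hat L_{\mathcal I}\|_F+4\kappa e\big)+e,$$
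so $\|P\hat L_{\mathcal I}\|_F\le6\kappa e$. The pair $\tilde L=L+P_U\hat L_{\mathcal I}$, $\tilde C=C-D^\dagger P_U\hat L_{\mathcal I}$ is in the oracle model. It satisfies $\|\hat L-\tilde L\|_F\le\sqrt{52}\,\kappa e$ and $D(\hat C-\tilde C)=E-(\hat L-\tilde L)$. Therefore $\mathrm{Err}\le9\kappa e$. ∎

## 4. WORST-CASE EVALUATION

We now show that both (6) and (7) are attained by DOP, up to constants.

### 4.1. Phase Transition

Let $\mathcal A(r,\rho)$ be the supremum of $\mathrm{Err}/\varepsilon$ over all minimizers and all instances of any size with $\varepsilon>0$, $D^\top D=I$, $\alpha_\ell=\alpha_u=1$ and rank $r$ that satisfy (H), where $\lambda=\beta/\rho$ lies in $[\lambda_{\min},\lambda_{\max}]$.

**Theorem 4.1.** *Let $r\ge2$, $\rho>0$ and $0<\delta<\frac12$.*

*(i) We always have $\mathcal A(r,\rho)\gtrsim1+\rho$. If $\rho\le\sqrt r/120$, then $\mathcal A(r,\rho)\asymp1+\rho$.*

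*(ii) There is a constant $C_\delta$ such that $\mathcal A(r,\rho)\gtrsim_\delta r^{1/2-\delta}\rho$ whenever $\rho\ge C_\delta\sqrt r$.*

*(iii) If $\rho\ge r^{1/2+\delta}$, then $\mathcal A(r,\rho)\asymp_\delta\sqrt r\,\rho$.*

Thus the behavior of DOP changes at $\lambda\asymp\beta/\sqrt r$. The lower bounds come from the following lemma.

**Lemma 4.1.** *Let $r\ge2$ and $\rho\ge4$, and let $p\ge2$ and $h\ge0$ be integers. Suppose that either $h=0$, or $5p^h\le r$ and $\rho\ge4\sqrt{rp}$. Then*
$$\mathcal A(r,\rho)\ge\frac\rho{20}\Big(\frac{\sqrt p}{64}\Big)^h.$$

### 4.2. Construction and Proof

*Proof of Lemma 4.1.* We construct the solution and its dual variable first, and the data afterwards. Noise enters at the leaves of a tree, and the resulting error concentrates at the root.

Let $m$ be a large even integer. Set
$$\lambda=\frac{\sqrt{2/m}}\rho,\qquad b=\lfloor\rho^2/8\rfloor\ge\frac{\rho^2}{16},\qquad\eta=\frac18,\qquad\omega=\frac1{\sqrt{1+\eta^2}}.$$

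**Step 1: the rows.** Take a complete $p$-ary tree of height $h$. All blocks of column indices introduced below are disjoint.

- Each node $i$ receives a block of size $m$, with indicator vector $u_i$ and alternating sign vector $u_i^\pm$.
- For a leaf $i$, let $g_i$ be the indicator of a new block of size $bm$.
- For an internal node $i$, let $g_i$ be the sum of $u_j^\pm$ over its children $j$. Let $g_i'$ be the indicator of a new block of size $pm$.

The vectors $u_i,g_i,g_i'$ are mutually orthogonal. Put $\omega_i=1$ at the root and $\omega_i=\omega$ elsewhere. Put $t_i=1$ at leaves, and $t_i=(\omega/\omega_i)\eta^2p\,t_j$ at an internal node $i$ with child $j$.

For a leaf, define
$$c_i=u_i,\qquad x_i=u_i+g_i/b,\qquad f_i=0,\qquad w_i=\lambda\omega_i(u_i-g_i).$$
For an internal node $i$ with child $j$, define
$$c_i=x_i=t_iu_i+\eta t_jg_i,\qquad f_i=2\lambda\omega\eta(g_i+g_i'),\qquad w_i=\lambda(\omega_iu_i-\omega\eta g_i+\omega\eta g_i').$$
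Each $w_i$ is orthogonal to every $x_j$ and every $f_j$. For the single true outlier, add a new column index with indicator $c_0$, and put $w_0=\lambda c_0$ and $x_0=f_0=0$.

Let $\hat C,X,F_0,W_0$ have rows $c_i,x_i,f_i,w_i$, respectively. Let $C$ agree with $\hat C$ in row $0$ and vanish elsewhere. The tree has at most $2p^h$ nodes, and exactly one if $h=0$. So the number $d$ of rows is at most $r$, and the $x_i,f_i$ span fewer than $r$ dimensions.

Extend an orthonormal basis of this span to $r$ vectors, using normalized indicators of new blocks of size $m/2$. Call the resulting matrix $V$. Each $u_i,g_i,g_i'$ has at least $m$ nonzero entries, all equal to $\pm1$, and each index lies in at most two of their supports. Hence the squared row norms of $V$ are at most $2/m$, with equality on the new blocks. Thus $\|V^\top\|_{\infty,2}=\rho\lambda$. Moreover, $W_0V=0$.

**Step 2: the dual variable.** We claim that
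$$F_0+W_0\in\lambda\,\partial\|\hat C\|_{1,2}. \tag{14}$$
Write $\mathbf e_i$ for the coordinate vectors of $\mathbb R^d$. On the support of $u_j$, for a node $j$ with parent $i$, the columns of $\hat C$ are $t_j(\mathbf e_j\pm\eta\mathbf e_i)$. The corresponding columns of $F_0+W_0$ are $\lambda\omega(\mathbf e_j\pm\eta\mathbf e_i)$, which are aligned with them and have norm $\lambda$. The same is true on the root block and on the outlier column. Elsewhere, $\hat C$ vanishes and the columns of $F_0+W_0$ have norm at most $\lambda$. This proves (14).

The $f_i$ have disjoint supports, and $\|f_i\|\le\sqrt p/(2\rho)$ at internal nodes. The $w_i$ are orthogonal. Their squared norms are at most $2(1+b)/\rho^2$ at leaves and $2(1+p/32)/\rho^2$ at internal nodes, while $\|w_0\|=\lambda$. Therefore
$$\|F_0\|\le\frac1{8\sqrt r},\qquad\|F_0\|_{\infty,2}\le\frac\lambda4,\qquad\|W_0\|^2\le\frac38. \tag{15}$$

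Let $n_1=d+r$ and $\Theta=F_0V$. Define
$$D=\begin{bmatrix}I_d\\0\end{bmatrix},\qquad\hat U=\begin{bmatrix}\Theta\\(I-\Theta^\top\Theta)^{1/2}\end{bmatrix},\qquad\Gamma=\begin{bmatrix}W_0\\-(I-\Theta^\top\Theta)^{-1/2}\Theta^\top W_0\end{bmatrix}.$$
Then $\hat U^\top\hat U=I$, $\hat U^\top\Gamma=0$ and $\Gamma V=0$. Also $\|\Gamma\|^2\le\|W_0\|^2/(1-\|\Theta\|^2)<1$, and so $\|\Gamma\|_F^2\le d\le r$.

For $\sigma>0$, put $\hat L=\sigma\hat UV^\top$ and $Q=\hat UV^\top+\Gamma$. We have $Q\in\partial\|\hat L\|_*$ and $D^\top Q=F_0+W_0$.

**Step 3: the data.** The nonzero rows of $E_0=X-\hat C+C$ are the vectors $g_i/b$ at the leaves. Hence $\|E_0\|_F^2=p^hm/b$. Set
$$\tau=\frac{3\|E_0\|_F}{\sqrt r},\qquad\varepsilon=\tau\|Q\|_F,\qquad M=\hat L+D\hat C+\tau Q,\qquad L=\hat L+DX+\tau\hat UV^\top.$$
The noise is $N=M-L-DC=\tau\Gamma-DE_0$. It has norm at most $\varepsilon$, because
$$\varepsilon-\tau\|\Gamma\|_F=\tau\Big(\sqrt{r+\|\Gamma\|_F^2}-\|\Gamma\|_F\Big)\ge\tau(\sqrt2-1)\sqrt r\ge\|E_0\|_F.$$
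We also have $\varepsilon\le3\sqrt2\,\|E_0\|_F$.

The pair $(\hat L,\hat C)$ is feasible for (2). By (14), every feasible pair $(L',C')$ has objective at least
$$\langle Q,L'+DC'\rangle\ge\langle Q,M\rangle-\varepsilon\|Q\|_F=\|\hat L\|_*+\lambda\|\hat C\|_{1,2}.$$
So $(\hat L,\hat C)$ is a minimizer.

**Step 4: the hypotheses.** The matrix $L=((\sigma+\tau)\hat U+DXV)V^\top$ has rank $r$ and row space $\mathrm{col}(V)$. Thus $\beta=\sqrt{2/m}=\rho\lambda$. We have $k=1$ and $\nu=0$, so we may take $\mu=\theta$.

As $\sigma\to\infty$, the polar factor of $L$ tends to $\hat UV^\top$. Hence $\mu\to\|F_0\|$ and $\beta_{U,V}\to\|F_0\|_{\infty,2}$, and eventually $b_2\le4/m$. By (15),
$$\limsup_{\sigma\to\infty}\lambda_{\min}\le\frac{\lambda/4+1/(2m)}{1/2-4/m},\qquad\liminf_{\sigma\to\infty}\lambda_{\max}\ge\frac5{16}.$$
Since $\lambda$ is a fixed multiple of $m^{-1/2}$, taking first $m$ and then $\sigma$ large gives (H) and $\lambda_{\min}<\lambda<\lambda_{\max}$.

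**Step 5: the error.** The oracle model consists of $(L,C)$ alone. The root row of $X$ has norm at least $\omega(p/64)^h\sqrt m$. Therefore
$$\mathrm{Err}\ge\|\hat L-L\|_F\ge\|(I-\hat U\hat U^\top)DX\|_F\ge\sqrt{\tfrac{63}{64}}\;\omega\Big(\frac p{64}\Big)^h\sqrt m.$$
Divide by $\varepsilon\le3\sqrt{2p^hm/b}$ and use $\sqrt b\ge\rho/4$. ∎

*Proof of Theorem 4.1.* (i) For $\rho\ge4$, the lower bound is Lemma 4.1 with $h=0$. For $\rho<4$, use the same construction with no tree and $\tau=1$. Then $X=0$, $\|N\|_F=\lambda$, $\varepsilon=\sqrt{r+\lambda^2}$ and $\|\hat L-L\|_F=\sqrt r$. This gives $\mathcal A(r,\rho)\ge1/\sqrt2$.

For the upper bound, let $\rho\le\sqrt r/120$. If $r\ge120^2$, then (5) gives $\mu(1+\rho)\le1/120$, and (7) applies. For smaller $r$, use (6).

(ii) Take $p=\lceil64^{1/\delta}\rceil$ and $C_\delta=4\sqrt p$. Let $h\ge0$ be the largest integer with $5p^h\le r$, or $h=0$ if there is none. Then
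$$(\sqrt p/64)^h\ge p^{h(1/2-\delta)}\ge\big(r/(5p)\big)^{1/2-\delta},$$
and Lemma 4.1 applies.

(iii) The upper bound is (6). For the lower bound, take $h=\lceil1/\delta\rceil$ and $p=\lfloor(r/5)^{1/h}\rfloor$. If $r$ is large in terms of $\delta$, then $p\ge2$, $4\sqrt{rp}\le r^{1/2+\delta}$ and $p^h\ge2^{-h}r/5$. Lemma 4.1 then gives the claim. The remaining values of $r$ are bounded in terms of $\delta$ and are covered by (i). ∎

## 5. DISCUSSION

The results favor a large regularization parameter. Under (H), the choice $\lambda_*$ gives error $O(\kappa\varepsilon)$, while smaller admissible values can amplify the noise by $\rho$ or by $\sqrt r\,\rho$. The noise level need not be known. The proofs of (7) and Theorem 3.2 never use the feasibility of $(L,C)$, so those bounds hold for any constraint radius $\varepsilon'\ge0$, with $\varepsilon$ replaced by $(\|N\|_F+\varepsilon')/2$.

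We have not optimized the absolute constants or the dependence on $\kappa$. One can always arrange $\kappa=1$ by replacing $D$ with an orthonormal basis of its span. Two questions remain open here: the exact order of $\mathcal A(r,\rho)$ for $\sqrt r\lesssim\rho\le r^{1/2+o(1)}$, and stability when $\mathcal U\cap\mathrm{col}(D)$ is a nonzero proper subspace of $\mathcal U$.
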